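# A Short Proof of the Greedy Guarantee for Pricing Viral Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser can start a cascade in a social network by paying users to share a message. Zhang, Qian, Li and Lu studied the case where users accept independently, each with a probability that is a nondecreasing concave function of the price. Their main theorem states that handing out $m$ equal pieces of the budget greedily achieves at least $1-1/e$ of the best allocation of those pieces. The proofs we know of first show that the objective has diminishing returns in the prices, and then apply the theory of submodular maximization.

In this paper, we remove the first stage. One union bound compares the current prices directly with the optimal ones, and a two-line recursion completes the proof. As in the original theorem, the greedy step evaluates the objective exactly. The proof covers every nonnegative monotone submodular spread function, including those of the Coverage, Independent Cascade and Linear Threshold models. For $n$ users, it also recovers the ratio $1-1/e-n/m$ against arbitrary real prices. An example shows that the loss against real prices need not vanish when $m$ is a fixed multiple of $n$.

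**Keywords:** Viral advertising · Influence maximization · Greedy algorithm

## 1 Introduction

Viral advertising relies on a few users who agree to share a message and on the many others who receive it through them. In classical *influence maximization* [4], the advertiser simply selects the first group. In practice the advertiser makes offers, and an offer may be refused. Zhang et al. [9] model this by giving each user an acceptance probability that is concave in the offered price, and they ask how a fixed budget should be divided.

Their algorithm, *DiscreteGreedy*, cuts the budget into equal pieces and gives each piece to the user for whom it raises the expected spread most. Their main theorem [9, Theorem 3, extended in Lemma 2] says that the result is within a factor $1-1/e$ of the best allocation of the pieces. Most of the proof is spent showing that the objective is submodular on a ground set of user–piece pairs.

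That step can be skipped. The algorithm only needs to know that one more piece can close a $1/m$ fraction of the gap to the optimum, and there is a direct reason for this. Any gain of the optimum over the current prices comes from users who refuse their current price but accept their optimal one. By concavity, $k$ pieces are at most $k$ times as likely to win such a user over as the next single piece. What the user is worth, once won over, depends only on the decisions of the other users.

### 1.1 Our Results

Throughout, users decide independently, their acceptance probabilities are nondecreasing and concave, and the algorithm has exact values of the objective.

- We prove the main theorem of [9] for every nonnegative monotone submodular spread function and every number $m$ of pieces. The proof consists of Lemma 1 and a recursion (Theorem 1), and it relies on no external theorem. For completeness, Lemma 2 verifies the hypothesis for the three diffusion models of [9].
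- The same statement gives the ratio $1-1/e-n/m$ against unrestricted real prices (Corollary 1). We also show that $m=Cn$ pieces, for a fixed positive integer $C$, do not guarantee $1-1/e-o(1)$ against such prices (Proposition 1). This corrects a secondary claim [9, Lemma 3] and does not affect the main theorem.

### 1.2 Related Work

The closest earlier work is the treatment of *general marketing strategies* by Kempe, Kleinberg and Tardos [4], which contains the present model as a special case. They prove that the expected spread inherits diminishing returns from the acceptance probabilities, and then analyze hill climbing. Corollary 1 is essentially their bound, and Lemma 2 is their live-edge argument.

Later work gives other routes to the diminishing-returns property, now called *DR-submodularity* (see [7]). The shortest we know is that of Chen, Wu and Yu [2] for triggering models. They express the objective through products over reverse-reachable sets, prove that products of nonnegative nonincreasing DR-supermodular functions are again of this kind, and invoke the greedy theorem on the integer lattice. They also reduce the problem to seed selection in an enlarged network with virtual strategy nodes, which is close in spirit to our use of the increments of the acceptance probabilities. Bian, Buhmann and Krause [1] develop general composition rules for DR-submodular functions and treat marketing strategies as an application.

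Our ingredients are standard. Drawing one uniform number per user to decide all offers at once is used for discount allocation by Tang and Yuan [8], who prove submodularity on user–discount pairs with it. Inequality (2) and the closing recursion are due to Nemhauser, Wolsey and Fisher [5]. The simplification lies in applying (2) to the random sets of *adopters* before taking expectations. We then need no submodularity theorem for the prices, no product or composition lemma, and no enlarged ground set or network.

## 2 Preliminaries

The network is a graph on the user set $\mathcal N=\{1,\dots,n\}$. An undirected edge is treated as two arcs. The advertiser has a budget $B>0$.

### 2.1 Pricing Model

User $i$ accepts a price $p_i\ge 0$ with probability $F_i(p_i)$, independently of the other users and of the diffusion. Each $F_i:\mathbb R_{\ge0}\to[0,1]$ is nondecreasing and concave. We realize the decisions with independent variables $U_1,\dots,U_n$, uniform on $(0,1]$. The set of initial adopters under a price vector $\mathbf p$ is then

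$$S(\mathbf p)=\{i\in\mathcal N: U_i\le F_i(p_i)\}. \tag{1}$$

### 2.2 Information Diffusion Models

Let $\sigma(S)$ be the expected number of users who end up active when $S$ is the set of initial adopters, counting the adopters themselves. Three models are considered in [9].

*Coverage model* [6]. Each initial adopter activates its neighbors, and the process stops.

*Independent Cascade (IC) model* [4]. A newly active user $u$ has one chance to activate each inactive out-neighbor $v$. It succeeds independently with probability $\mu_{(u,v)}$.

*Linear Threshold (LT) model* [4]. Each user $v$ puts weights $\omega_{v,w}\ge0$, of total at most $1$, on its in-neighbors $w$, and draws an independent threshold $\theta_v$ uniformly from $(0,1]$. It becomes active once its active in-neighbors have total weight at least $\theta_v$.

The main proof uses only that $\sigma$ is nonnegative, monotone and *submodular*. The last condition means that $\sigma(S\cup\{i\})-\sigma(S)$ does not increase as $S\subseteq\mathcal N\setminus\{i\}$ grows. For such a function and any sets $S,T$,

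$$\sigma(T)-\sigma(S)\le\sum_{i\in T\setminus S}\big(\sigma(S\cup\{i\})-\sigma(S)\big). \tag{2}$$

Indeed, $\sigma(T)\le\sigma(S\cup T)$, and when the elements of $T\setminus S$ are added to $S$ one at a time, each gains at most what it would gain alone. When $\sigma$ measures a union of sets, (2) is the union bound.

### 2.3 Problem and Optimization Objective

The objective is the expected spread

$$f(\mathbf p)=\mathbb E\big[\sigma(S(\mathbf p))\big].$$

This agrees with [9, Eqs. (1)–(2)], where it is written as the sum over all users of the probability of becoming active. Let $OPT$ be the supremum of $f$ over nonnegative price vectors of total at most $B$.

Fix an integer $m\ge1$ and cut the budget into pieces of size $b=B/m$. Let $OPT_d$ be the maximum of $f$ when, in addition, all prices are multiples of $b$. In [9] an allocation is a set of user–piece pairs. Its value depends only on how many pieces each user receives, so that problem is the same as this one.

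## 3 A One-Step Bound

Write $\mathbf e_i$ for the $i$th unit vector, and let

$$\Delta_i(\mathbf p)=f(\mathbf p+b\,\mathbf e_i)-f(\mathbf p)$$

be the gain from giving one more piece to user $i$. We say that a price vector $\mathbf q$ *fits in $K$ pieces* if $\sum_i\lceil q_i/b\rceil\le K$.

**Lemma 1.** *Let every $F_i$ be nondecreasing and concave, and let $\sigma$ be monotone and submodular. If $\mathbf q$ fits in $K$ pieces, then for every price vector $\mathbf p$,*

$$f(\mathbf q)-f(\mathbf p)\le K\max_i\Delta_i(\mathbf p).$$

*Proof.* Put $S=S(\mathbf p)$, $T=S(\mathbf q)$, $k_i=\lceil q_i/b\rceil$, and

$$h_i=F_i(p_i+b)-F_i(p_i),\qquad D_i=\sigma(S\cup\{i\})-\sigma(S\setminus\{i\}).$$

Both quantities are nonnegative, and $D_i$ does not depend on $U_i$.

One more piece for user $i$ changes $S$ exactly when $F_i(p_i)<U_i\le F_i(p_i+b)$, and it then adds $D_i$ to the spread. Hence $\Delta_i(\mathbf p)=h_i\,\mathbb E[D_i]\ge0$.

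Similarly, $i\in T\setminus S$ exactly when $F_i(p_i)<U_i\le F_i(q_i)$. Since $q_i\le p_i+k_ib$, this event has probability at most $F_i(p_i+k_ib)-F_i(p_i)$, which by concavity is at most $k_ih_i$. On this event the $i$th summand of (2) equals $D_i$. Taking expectations in (2), we get

$$f(\mathbf q)-f(\mathbf p)\le\sum_i\Pr[i\in T\setminus S]\;\mathbb E[D_i]\le\sum_i k_i\,\Delta_i(\mathbf p)\le K\max_i\Delta_i(\mathbf p).\qquad\square$$

## 4 Greedy Pricing for Viral Advertising

We now deduce the main theorem and check that the three diffusion models satisfy its hypothesis. We then compare the algorithm with unrestricted prices.

### 4.1 The Discrete Greedy Strategy

In terms of price vectors, the algorithm of [9] reads as follows. Ties may be broken arbitrarily.

**Algorithm 1.** *DiscreteGreedy*

1. Set $\mathbf p^0=\mathbf 0$.
2. For $j=0,\dots,m-1$, choose $i$ maximizing $\Delta_i(\mathbf p^j)$ and set $\mathbf p^{j+1}=\mathbf p^j+b\,\mathbf e_i$.
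3. Return $\mathbf p^m$.

**Theorem 1.** *Let every $F_i$ be nondecreasing and concave, and let $\sigma$ be nonnegative, monotone and submodular. If $\mathbf q$ fits in $K\ge1$ pieces, then the output of Algorithm 1 satisfies*

$$f(\mathbf p^m)\ge\big(1-(1-1/K)^m\big)f(\mathbf q).$$

*In particular, $f(\mathbf p^m)\ge(1-1/e)\,OPT_d$.*

*Proof.* Let $r_j=f(\mathbf q)-f(\mathbf p^j)$. Lemma 1 and the greedy choice give $r_j\le K(r_j-r_{j+1})$, that is, $r_{j+1}\le(1-1/K)r_j$. Therefore

$$r_m\le(1-1/K)^m\,r_0\le(1-1/K)^m f(\mathbf q).$$

An optimal discrete allocation fits in $K=m$ pieces, and $(1-1/m)^m\le1/e$. $\square$

*Remark.* The proof uses submodularity only through (2). Suppose that a nonnegative monotone $\sigma$ satisfies (2) only after its right side is divided by some $\gamma\in(0,1]$, as with the submodularity ratio of Das and Kempe [3]. The same lines, with $K/\gamma$ in place of $K$, then give $(1-e^{-\gamma})\,OPT_d$, although $f$ need not have diminishing returns.

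**Coverage, IC and LT Models.** That these models have submodular spread is well known [4,6], and [9] quotes it for IC and LT. We include the argument to keep the paper self-contained.

**Lemma 2.** *In the Coverage, IC and LT models, $\sigma$ is nonnegative, monotone and submodular. Hence Theorem 1 applies to all three.*

*Proof.* It suffices to find random sets $R_1,\dots,R_n$ such that $\sigma(S)=\mathbb E\,\big|\bigcup_{i\in S}R_i\big|$ for all $S$. The size of a union is nonnegative and monotone, and a set adds fewer new elements to a larger union. Expectation preserves these properties.

In the Coverage model, let $R_i$ consist of $i$ and its neighbors. In the IC model, each arc is tried at most once, so all outcomes can be drawn in advance. Let $R_i$ be the set reachable from $i$ along successful arcs.

In the LT model, let each $v$ independently keep at most one incoming arc, choosing the arc from $w$ with probability $\omega_{v,w}$. Let $R_i$ be the set reachable from $i$ along kept arcs. We compare the threshold process with the process that spreads along kept arcs.

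Write $\omega_v(A)$ for the total weight that $v$ puts on $A$. In the first process, say that $A$ *triggers* $v$ if $\theta_v\le\omega_v(A)$. In the second, say so if the arc kept by $v$ starts in $A$. In both, this event has probability $\omega_v(A)$, grows with $A$, and depends only on the random choice of $v$. Each step adds the users triggered by the current active set.

Fix a chain $S=A_0\subseteq\dots\subseteq A_n$ and put $A_{-1}=\emptyset$. Either process follows this chain exactly when every $v\in A_t\setminus A_{t-1}$, $1\le t\le n$, is triggered by $A_{t-1}$ but not by $A_{t-2}$, and no $v\notin A_n$ is triggered by $A_{n-1}$. In both processes this has probability

$$\prod_{t=1}^{n}\ \prod_{v\in A_t\setminus A_{t-1}}\big(\omega_v(A_{t-1})-\omega_v(A_{t-2})\big)\ \prod_{v\notin A_n}\big(1-\omega_v(A_{n-1})\big).$$

Both processes stop by step $n$, so their final active sets have the same distribution. $\square$

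### 4.2 How Many Pieces Are Needed?

Theorem 1 does not require the prices $q_i$ to be multiples of $b$, so it also compares the algorithm with $OPT$.

**Corollary 1.** *Under the hypotheses of Theorem 1,*

$$f(\mathbf p^m)\ge\big(1-e^{-m/(m+n)}\big)\,OPT\ge\Big(1-\frac1e-\frac nm\Big)OPT.$$

*Proof.* Every price vector of total at most $B$ fits in $m+n$ pieces, which gives the first inequality. The second follows from $e^{x-1}\le e^{-1}+x$ for $x\in[0,1]$, applied with $x=n/(m+n)$. $\square$

The ratio is thus at least $1-1/e-o(1)$ when $m/n\to\infty$. Lemma 3 of [9] asserts this conclusion under the condition "$m\ge O(n)$", which its proof takes to mean $m\ge n$. In that form the assertion is false.

**Proposition 1.** *Fix an integer $C\ge1$ and let $m=Cn$. In each of the three diffusion models there are instances with nondecreasing concave $F_i$ such that*

$$\limsup_{n\to\infty}\frac{f(\mathbf p^m)}{OPT}\le\frac{1-1/e}{1+1/(eC)}<1-\frac1e .$$

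*Proof.* Let $n\ge3$ and $B=1$. Join users $1$ and $2$ by an undirected edge, with probability or weight $1$, and leave all other users isolated. In each model, $\sigma(S)$ counts $2$ if $S$ meets $\{1,2\}$, plus $1$ for each isolated user in $S$. With $c=2/(em)$, set

$$F_1(p)=1-e^{-pm/(m-1)},\qquad F_2(p)=\min\{1,p\},\qquad F_i(p)=\min\{1,\,c\,p^{1/n}\}\quad(i\ge3).$$

Suppose that the first $j\le m-1$ pieces all went to user $1$, and put $u=e^{-j/(m-1)}\ge1/e$. The gains from the next piece are

$$\Delta_1=2u\big(1-e^{-1/(m-1)}\big),\qquad \Delta_2=\frac{2u}{m},\qquad \Delta_i\le c\le\frac{2u}{m}\quad(i\ge3).$$

Since $e^{1/(m-1)}>m/(m-1)$, we have $\Delta_1>2u/m$. By induction every piece goes to user $1$, so

$$f(\mathbf p^m)=2\big(1-e^{-m/(m-1)}\big)\longrightarrow 2(1-1/e).$$

On the other hand, the budget allows us to offer $1-1/n$ to user $2$ and $1/n^2$ to each isolated user. Hence

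$$OPT\ge2(1-1/n)+(n-2)\,c\,n^{-2/n}\longrightarrow2+\frac{2}{eC}.\qquad\square$$

In these instances, giving every piece to user $2$ shows that $OPT_d\ge2$. So the constant $1-1/e$ in Theorem 1 cannot be improved for this algorithm.

## 5 Conclusion

For independent users with nondecreasing concave acceptance probabilities and a nonnegative monotone submodular spread, the guarantee of *DiscreteGreedy* follows from a union bound over the users whom the optimum wins and the current prices do not. No submodularity theorem for the prices is needed. Against real prices, the guarantee approaches $1-1/e$ as $m/n$ grows, and no fixed number of pieces per user achieves this limit. We leave open the exact worst-case ratio at $m=Cn$ in each of the three diffusion models.
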